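\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A short proof of convexity of mutual information\\along the Ornstein-Uhlenbeck flow\\for log-concave initial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that, along the Ornstein-Uhlenbeck flow with isotropic Gaussian target, mutual information is a convex function of time whenever the initial density is log-concave.
This contains the main theorem of Wibisono and Jog, which assumes strong log-concavity and in general gives convexity only after a waiting time.
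The proof never differentiates entropy.
It obtains a supporting line from one change of variables and two uses of Jensen's inequality.
The same argument gives convexity after an explicit time when the initial distribution is bounded, or is a convolution of a bounded distribution and a log-concave density.
\end{abstract}

\section{Introduction}

The Ornstein-Uhlenbeck (OU) process forgets its starting point by shrinking it and adding Gaussian noise.
The mutual information $I(X_0;X_t)$ measures how much is still remembered at time $t$, and it is nonincreasing by the data processing inequality.
Convexity of this curve means that the rate of forgetting never goes up.

Wibisono and Jog studied this property for the heat flow~\cite{WJheat} and then for the OU flow~\cite{WJ}, and showed that it can fail at small time.
Their main theorem for the OU flow~\cite[Theorem~1]{WJ} says that if the target measure is $\N(0,\frac{1}{\alpha}I_n)$ and $X_0$ is $\lambda$-strongly log-concave for some $\lambda>0$, then $I(X_0;X_t)$ is convex for
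\begin{align}\label{Eq:Old}
t \ge \frac{1}{2\alpha}\log\max\Big\{1,\,\frac{\alpha}{\lambda}-1\Big\}.
\end{align}
Their proof computes the second time derivative from the Wasserstein Hessian of relative entropy, rewrites it in terms of backward Fisher informations of first and second order, and tracks the strong log-concavity constant along the flow.
Zou, Fan, Gao, and Wang~\cite{ZFGW} extended the second-derivative method to a class of Fokker-Planck flows.
For the OU flow, their hypothesis requires $\frac{\alpha}{2}$-strong log-concavity.

In this paper we prove the theorem without computing any derivative of entropy.
We show that for log-concave $X$ and independent standard Gaussian $Z$, the entropy of $aX+Z$, as a function of $\log a$, has a supporting line of nonnegative slope at each point.
Along the OU flow $\log a$ is convex in time, and the theorem follows.
Beyond calculus and Jensen's inequality, we use only that log-concave densities have finite variance and are closed under convolution.

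The devices in the proof have been used before.
Comparing entropies by applying Jensen's inequality to a concave log-density appears in Cover and Zhang~\cite{CZ94} and, in terms of the convex order, in Yu~\cite[Lemma~1]{Yu08}.
Atalik, K\"ose, and Gastpar~\cite{AKG} computed the entropy of a conditional mean in Gaussian noise from its Jacobian.
Rioul~\cite{Rioul17} proved the entropy power inequality by applying concavity of the logarithm to a Jacobian.
Convexity in $\log a$ itself is the Gaussian-noise, Shannon-entropy case of a recent entropic B-theorem for sums of independent log-concave vectors~\cite[Theorem~6.1]{Dar}; see also~\cite[Theorem~2.8]{Pandis} for integer R\'enyi orders at least two.
We do not use those much more general results, and we do not claim that convexity as new.
Our contribution is the elementary supporting-line argument.

Our first result is that mutual information is convex at all times for every log-concave initial density.
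This gives the theorem of Wibisono and Jog with the waiting time~\eqref{Eq:Old} replaced by zero.
Our second result recovers their theorem for bounded initial distributions~\cite[Theorem~2]{WJ}, with a smaller threshold.
We do not treat their separate result under finite fourth moment and Fisher information~\cite[Theorem~3]{WJ}.

\section{Background and problem setup}

\subsection{The OU flow as a Gaussian channel}

Fix $\alpha>0$.
The OU process in $\R^n$ with target measure $\nu=\N(0,\frac{1}{\alpha}I_n)$ solves $dX_t=-\alpha X_t\,dt+\sqrt{2}\,dW_t$, where $W$ is a standard Brownian motion independent of $X_0$.
Given $X_0$, the law of $X_t$ is $\N(e^{-\alpha t}X_0,\frac{1-e^{-2\alpha t}}{\alpha}I_n)$.
Thus, for $t>0$, after we divide $X_t$ by the standard deviation of the noise, the pair $(X_0,X_t)$ has the law of
$$(X_0,\;a_tX_0+Z),\qquad a_t=\sqrt{\frac{\alpha}{e^{2\alpha t}-1}}.$$
Here and below, $Z\sim\N(0,I_n)$ is independent of the input.
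Write $H(Y)=-\E[\log p(Y)]$ for the entropy of a random vector $Y$ with density $p$.
Rescaling the output does not change mutual information, so for $X_0$ with finite second moment,
\begin{align}\label{Eq:MI}
I(X_0;X_t)=H(a_tX_0+Z)-H(Z).
\end{align}
All we need to know about the time dependence is that
\begin{align}\label{Eq:Clock}
t\mapsto\log a_t \text{ is convex on } (0,\infty),
\end{align}
which holds because its derivative $-\alpha/(1-e^{-2\alpha t})$ is increasing.

\subsection{Log-concavity and conditional covariance}

A random vector is {\em log-concave} if it has a density $\rho$ such that $\log\rho\colon\R^n\to[-\infty,\infty)$ is concave.
This includes the {\em $\lambda$-strongly log-concave} case of~\cite{WJ}, in which $-\nabla^2\log\rho\succeq\lambda I_n$.
We use two classical facts: a log-concave vector has finite moments of all orders (see~\cite{SW14}), and a sum of two independent log-concave vectors is log-concave (Pr\'ekopa's theorem~\cite{Prekopa}).

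For $Y=X+Z$, let
$$m(y)=\E[X\,|\,Y=y],\qquad C(y)=\Cov(X\,|\,Y=y),$$
and let $\Var(X\,|\,Y)=\E[\Tr C(Y)]\ge0$.
The following formulae are the standard ones of Tweedie and Hatsell-Nolte~\cite{HN71}.
We include their proof in Appendix~\ref{App:Cov}.

\begin{lemma}\label{Lem:Cov}
Suppose $\E\|X\|^2<\infty$.
Then $Y=X+Z$ has a smooth density $0<p<1$ and finite entropy, and
$$\nabla m=C,\qquad \nabla^2\log p=C-I_n.$$
In particular, $Y$ is log-concave if and only if all eigenvalues of $C(y)$ lie in $[0,1]$ for every $y\in\R^n$.
\end{lemma}

\subsection{A supporting line for entropy}

The next inequality is the heart of the proof.

\begin{lemma}\label{Lem:Line}
Suppose $\E\|X\|^2<\infty$, and let $a>0$.
If $Y=X+Z$ and $aX+Z$ are both log-concave, then
$$H(aX+Z)\ge H(Y)+\Var(X\,|\,Y)\log a.$$
\end{lemma}

The idea is to insert the conditional mean $\E[aX+Z\,|\,Y]$ between the two random vectors.
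Log-concavity of $aX+Z$ ensures that taking this conditional mean cannot raise entropy.
Log-concavity of $Y$ ensures that the map from $Y$ to the conditional mean multiplies volume by at least $a^{\Tr C}$.
See Appendix~\ref{App:Line} for the proof.

Together with~\eqref{Eq:MI} and~\eqref{Eq:Clock}, Lemma~\ref{Lem:Line} gives a criterion for convexity.

\begin{lemma}\label{Lem:Suff}
Suppose $\E\|X_0\|^2<\infty$.
Along the OU flow for $\nu=\N(0,\frac{1}{\alpha}I_n)$, if $X_t$ is log-concave for every $t$ in an interval $S\subseteq(0,\infty)$, then $t\mapsto I(X_0;X_t)$ is convex on $S$.
\end{lemma}

The corresponding criterion in~\cite[Lemma~4]{WJ} asks that $X_t$ be $\frac{\alpha}{2}$-strongly log-concave, which is the source of the waiting time~\eqref{Eq:Old}.
Lemma~\ref{Lem:Suff} has no such constant to track.

\section{Convexity of mutual information}

We now apply Lemma~\ref{Lem:Suff} to two classes of initial distributions.
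In both, $X_t$ is the OU flow for $\nu=\N(0,\frac{1}{\alpha}I_n)$, with any $\alpha>0$ and any dimension $n$.

\subsection{Convexity at all times when the initial distribution is log-concave}

Since Gaussian noise preserves log-concavity, we obtain our main result.

\begin{theorem}\label{Thm:Main}
If $X_0$ is log-concave, then $t\mapsto I(X_0;X_t)$ is finite for $t>0$ and convex for all $t\ge0$, with the value $+\infty$ at $t=0$.
In particular, this holds if $X_0$ is $\lambda$-strongly log-concave for any $\lambda>0$.
\end{theorem}

Theorem~\ref{Thm:Main} contains both cases of~\cite[Theorem~1]{WJ}.
Wibisono and Jog observed that Gaussian initial distributions need no waiting time, and asked how their threshold could be tightened.
The answer is that no log-concave initial distribution needs one.

\subsection{Eventual convexity when the initial distribution is bounded up to a log-concave summand}

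As in~\cite{WJ}, a random vector is {\em $D$-bounded} if its support lies in a ball of diameter $D$.
Such a vector becomes log-concave after enough Gaussian noise is added, a fact also used in~\cite{WJheat,WJ}.
This gives the following.

\begin{theorem}\label{Thm:Bdd}
Let $X_0=U+V$, where $U$ is $D$-bounded for some $D>0$, and $V$ is either zero or log-concave and independent of $U$.
Then $t\mapsto I(X_0;X_t)$ is convex for
$$t\ge\frac{1}{2\alpha}\log\Big(1+\frac{\alpha D^2}{4}\Big).$$
\end{theorem}

For $V=0$, this improves the threshold $\frac{1}{2\alpha}\log(\sqrt{1+\alpha^2D^4}+\alpha D^2)$ of~\cite[Theorem~2]{WJ}.
(Their remaining case $D=0$ is trivial, as $X_0$ is then constant.)
Taking $V$ Gaussian covers finite mixtures of Gaussians with a common covariance.

\section{Discussion and future work}

We have derived convexity of mutual information along the OU flow, for log-concave initial distributions, from a single entropy inequality.
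It is noted in~\cite{WJ} that convexity in time does not simply transfer from the heat flow by rescaling.
Convexity in the logarithm of the signal amplitude does transfer, because the flow enters only through~\eqref{Eq:Clock}.
For instance, the choice $a_t=(2t)^{-1/2}$ in the same proof gives the heat flow result~\cite[Theorem~1]{WJheat}.

Lemma~\ref{Lem:Line} has an infinitesimal counterpart.
The I-MMSE relation~\cite{GSV05} and the Hessian formula of Payar\'o and Palomar~\cite{PP09} express the second derivative of $H(e^uX+Z)$ at $u=0$ as $2\,\E[\Tr(C(Y)-C(Y)^2)]$, which is nonnegative when $0\preceq C\preceq I_n$.
On that route the work lies in deriving the formula and justifying two differentiations of entropy.
The supporting line avoids this work, and it uses no integration by parts.

Our method does need log-concavity of $X_t$, so it does not reach general initial distributions with finite fourth moment and Fisher information.
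It would be interesting to find an equally direct argument in that setting, or for Fokker-Planck flows with a non-Gaussian target.

\appendix

\subsection{Proof of Lemma~\ref{Lem:Cov}}
\label{App:Cov}

The density of $Y$ is $p(y)=(2\pi)^{-n/2}\,\E[e^{-\|y-X\|^2/2}]\in(0,1)$.
By Jensen's inequality,
$$0<-\log p(y)\le\tfrac{n}{2}\log(2\pi)+\tfrac12\E\|y-X\|^2,$$
so $H(Y)$ is finite.
Now write
$$\log p(y)=L(y)-\tfrac12\|y\|^2-\tfrac{n}{2}\log(2\pi),$$
where $L(y)=\log\E[e^{\langle y,X\rangle-\|X\|^2/2}]$.
By Bayes' rule, the law of $X$ given $Y=y$ has density $e^{\langle y,x\rangle-\|x\|^2/2-L(y)}$ with respect to the law of $X$.
Every $y$-derivative of $e^{\langle y,x\rangle-\|x\|^2/2}$ is bounded in $x$, locally uniformly in $y$.
So we may differentiate under the expectation, which gives $\nabla L=m$ and $\nabla^2L=C\succeq0$.
The claims follow.

\subsection{Proof of Lemma~\ref{Lem:Line}}
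\label{App:Line}

Let $p$ and $q$ be the densities of $Y$ and $aX+Z$.
Define $T(y)=y+(a-1)m(y)$.
Since $aX+Z=Y+(a-1)X$,
$$T(Y)=\E[aX+Z\,|\,Y].$$
Because $\log q$ is concave, the conditional Jensen inequality gives
\begin{align}\label{Eq:Jensen}
\E[\log q(T(Y))]\ge\E[\log q(aX+Z)]=-H(aX+Z).
\end{align}
Both sides are finite, since $q<1$ and $H(aX+Z)<\infty$ by Lemma~\ref{Lem:Cov} applied to $aX$.

By Lemma~\ref{Lem:Cov}, $\nabla T=I_n+(a-1)C$, and the eigenvalues $c_i$ of $C(y)$ lie in $[0,1]$ because $Y$ is log-concave.
By the weighted AM-GM inequality, the eigenvalues of $\nabla T(y)$ satisfy
$$(1-c_i)+c_i\,a\ge a^{c_i}>0.$$
Hence $\det\nabla T\ge a^{\Tr C}$.
Also, $\nabla T$ is symmetric and positive definite everywhere, so $\langle T(y)-T(y'),y-y'\rangle>0$ for $y\ne y'$, and $T$ is injective.
Changing variables, we get
$$1\ge\int_{\R^n}q(T(y))\det\nabla T(y)\,dy\ge\E\left[\frac{q(T(Y))\,a^{\Tr C(Y)}}{p(Y)}\right].$$
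Take logarithms and apply Jensen's inequality:
$$0\ge\E[\log q(T(Y))]+\Var(X\,|\,Y)\log a+H(Y).$$
Substituting~\eqref{Eq:Jensen} finishes the proof.

\subsection{Proof of Lemma~\ref{Lem:Suff}}

Write $f(t)=I(X_0;X_t)$, and fix $s\in S$.
For $t\in S$, the vector $a_tX_0+Z$ has the law of a positive multiple of $X_t$, so it is log-concave.
Lemma~\ref{Lem:Line} with $X=a_sX_0$ and $a=a_t/a_s$, together with~\eqref{Eq:MI}, gives
$$f(t)\ge f(s)+v_s\,(\log a_t-\log a_s)\qquad\text{for all }t\in S,$$
where $v_s=\Var(a_sX_0\,|\,a_sX_0+Z)\ge0$.
By~\eqref{Eq:Clock} the right-hand side is convex in $t$, and it equals $f(t)$ at $t=s$.
Thus $f$ is the supremum over $s\in S$ of these convex functions, so it is convex on $S$.

\subsection{Proof of Theorem~\ref{Thm:Main}}

Since $X_0$ is log-concave, $\E\|X_0\|^2<\infty$, so mutual information is finite for $t>0$ by~\eqref{Eq:MI} and Lemma~\ref{Lem:Cov}.
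By Pr\'ekopa's theorem, $X_t$ is log-concave for every $t>0$.
Lemma~\ref{Lem:Suff} then gives convexity on $(0,\infty)$.
As $X_0$ has a density, $I(X_0;X_0)=+\infty$, so convexity extends to $[0,\infty)$.

\subsection{Proof of Theorem~\ref{Thm:Bdd}}

The condition on $t$ is equivalent to $a_tD/2\le1$.
For such $t$, every conditional law of $a_tU$ given $a_tU+Z$ is supported in a ball of radius at most $1$, so its covariance is at most $I_n$.
By Lemma~\ref{Lem:Cov}, $a_tU+Z$ is log-concave.
So is $a_tX_0+Z=(a_tU+Z)+a_tV$, trivially if $V=0$ and by Pr\'ekopa's theorem otherwise.
Since $\E\|X_0\|^2<\infty$, Lemma~\ref{Lem:Suff} applies.

\end{document}
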